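\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\spn}{\operatorname{span}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf On Differentially Flat Systems\\ Without a Flat One-Step Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Flatness-based digital control starts from a flat sampled-data model of the plant. We show that flatness of the plant does not guarantee that such a model exists. We give a polynomial system with seven states and two inputs that is flat around the origin, although for small sampling times no smooth consistent one-step discretization of it is flat around an equilibrium near the origin. This excludes flat outputs with any number of forward- and backward-shifts, and also linearization by regular dynamic feedback. No fixed amount of memory or multirate sampling suffices in general either. For all $m\geq2$, $d\geq0$ and $\rho\geq1$, we construct a rational flat system with $m$ inputs such that the same conclusion holds for every consistent analytic zero-order-hold model with at most $d$ auxiliary states and at most $\rho$ input values per step. These systems are not control-affine. The proofs rest on a Lie bracket relation between the past and the future inputs of a flat discrete-time system.
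\end{abstract}

\section{Introduction}
Differential flatness, due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, means that the trajectories of a continuous-time system can be described without integration by freely chosen functions of time. In discrete time, derivatives are replaced by shifts, and the general definition of \cite{DKStraj} admits shifts in both directions. There are tests for the subclasses of forward-flat \cite{KDStest} and backward-flat \cite{SKStest} systems, as well as design methods for tracking controllers \cite{KDGS,SKScontrol}. Recently, Schrotshamer, Kolar and Sch\"oberl \cite{SKS} showed that these two subclasses can be linearized by prolongations and prelongations, respectively, for any number of inputs.

To apply this theory to a continuous-time plant, one first needs a flat discretization. Both examples in \cite{SKS} arise in this way, one from the explicit and one from the implicit Euler method in suitable coordinates. Some care is necessary, since exact sampling can destroy even static feedback linearizability \cite{GK,AJLMS}. In \cite{DKScrane}, the loss of flatness under discretization is identified as a main obstacle to a wider use of the discrete-time theory.

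Several positive results are known. If the plant can be brought into a structurally flat triangular form, then the explicit Euler method in these coordinates gives a forward-flat model \cite{DKScrane}, and the implicit one a backward-flat model \cite{DKSimplicit,SKScontrol}. Static feedback linearizability can be preserved by adapted schemes \cite{JBM} or recovered by multirate sampling \cite{GK}. One may also extend the plant by a continuous-time compensator and discretize the extended system \cite{JNMB}. To our knowledge, it has remained open whether every flat plant itself has \emph{some} flat discretization. The available tests do not settle this. They concern one model at a time, and they do not cover flat outputs that need shifts in both directions.

In this paper, we answer the question in the negative. All statements concern small sampling times and equilibria near the origin, around which the plants are flat.
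\begin{itemize}
\item There is a polynomial flat system with seven states and two inputs for which no smooth consistent one-step model is flat (Theorem~\ref{thm:two} and Example~\ref{ex:seven}). The obstruction involves only finitely many derivatives of the model and persists under small perturbations.
\item For all $m\geq2$, $d\geq0$ and $\rho\geq1$, there is a rational flat system with $m$ inputs for which no consistent analytic zero-order-hold model with at most $d$ auxiliary states and at most $\rho$ input values per step is flat (Theorem~\ref{thm:main}). The auxiliary states may have any analytic dynamics. The state dimension of the plant depends on $m$, $d$ and $\rho$.
\end{itemize}
We assume no bound on the number of shifts, and no relation between the flat outputs of the model and those of the plant. The models cannot be linearized by regular dynamic feedback either. Yet the plants do acquire a forward-flat discretization once a single integrator is added \emph{before} discretizing. The plants are not control-affine, and we leave the control-affine case open.

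Our starting point is to differentiate a flat parameterization with respect to its extreme arguments. This idea underlies the ruled-manifold criterion \cite{Sluis,Rouchon} and the decomposition of forward-flat systems \cite{KSD}. We use the oldest and the newest argument simultaneously. This gives a condition on Lie brackets of vector fields that belong to two \emph{different} input values, one before and one after a sampling instant. Flatness in continuous time does not imply such a condition.

Section~\ref{sec:two} recalls discrete-time flatness and defines the class of sampled-data models. In Section~\ref{sec:three}, we derive two obstructions and construct flat systems to which they apply. Section~\ref{sec:four} works out the seven-state example.

\paragraph*{Notation}
We write $u_{[k]}$ for the $k$th shift of $u$, $k\in\mathbb{Z}$, with $u^+=u_{[1]}$ and $u_{[k,l]}=(u_{[k]},\ldots,u_{[l]})$. Components of variables carry superscripts. For a map $f(x,u)$ we put $f_a=\partial_{u^a}f$ and $f_{ac}=\partial_{u^c}f_a$. Vector fields on the $x$-space may depend on further variables. These are held fixed in the Lie bracket
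\[
[P,Q]=(\partial_xQ)P-(\partial_xP)Q\,.
\]
Finitely many smooth vector-valued functions are called \emph{formally independent} at a point if the matrix having them as columns has a minor that involves all columns and whose Taylor series at that point is nonzero.

\section{Flatness and sampled-data models}\label{sec:two}
Consider a smooth discrete-time system
\begin{equation}\label{eq:dt}
\xi^+=g(\xi,\nu)
\end{equation}
with state $\xi$ and input $\nu$ near an equilibrium $(\xi_0,\nu_0)$. The letters $x$ and $u$ are reserved for the plant. A finite segment of a trajectory is described by the coordinates $(\xi_{[k]},\nu_{[k,l]})$. In these terms, the definition used in \cite{DKStraj,SKS} reads as follows.

\begin{defn}\label{def:flat}
Let $g$ be a submersion. The system \eqref{eq:dt} is \emph{flat} around $(\xi_0,\nu_0)$ if, for some $r\geq0$, there is a smooth function $y=\varphi(\xi_{[-r]},\nu_{[-r,r]})$ with $\dim(y)=\dim(\nu)$ such that locally
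\begin{equation}\label{eq:param}
\xi=X(y_{[-r,r]})\,,\qquad \nu=U(y_{[-r,r]})
\end{equation}
with smooth maps $X$ and $U$.
\end{defn}

We shall rule out a weaker property.

\begin{defn}\label{def:par}
The system \eqref{eq:dt} is \emph{parameterizable} around $(\xi_0,\nu_0)$ if there are smooth maps \eqref{eq:param} in independent variables $y_{[l]}$ of any dimension, which send a constant sequence $y_0$ to $(\xi_0,\nu_0)$ and satisfy the following conditions:
\begin{itemize}
\item[(a)] $X_{[1]}=g(X,U)$ holds identically near $y_0$.
\item[(b)] $(X,U_{[0,j]})$ is a submersion at $y_0$ for every $j\geq0$.
\end{itemize}
\end{defn}

Flat systems are parameterizable. Condition (a) holds because the shifts of a flat output have linearly independent differentials \cite{DKStraj}. Condition (b) holds because substituting $y=\varphi$ into $(X,U_{[0,j]})$ returns the coordinates $(\xi,\nu_{[0,j]})$.

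We call a dynamic feedback, endogenous or exogenous \cite{AM}, \emph{regular} if the differentials of $\xi,\nu,\nu_{[1]},\ldots$ remain linearly independent at the equilibrium of the closed loop. If such a feedback makes the closed loop flat, then \eqref{eq:dt} is parameterizable for the same reasons. A system that is not parameterizable can therefore not be linearized by any regular dynamic feedback, in particular not by prolongations and prelongations.

Parameterizability will enter only through the next lemma.

\begin{lem}\label{lem:field}
Let \eqref{eq:dt} be parameterizable around $(\xi_0,\nu_0)$. Then the germs of smooth functions of trajectory segments can be mapped homomorphically into a field $\KK$ with the following properties.
\begin{itemize}
\item[(i)] A function is zero in $\KK$ if and only if its Taylor series at the equilibrium is zero.
\item[(ii)] There are pairwise commuting derivations $D_l,\bar D_l$ of $\KK$, $l\in\mathbb{Z}$, which obey the chain rule and satisfy
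\begin{equation}\label{eq:edges}
\begin{aligned}
D_l\,\xi_{[l]}&\neq0\,,& D_l\,\xi_{[k]}&=0\quad\text{for }k>l\,,\\
\bar D_l\,\xi_{[l]}&\neq0\,,& \bar D_l\,\xi_{[k]}&=0\quad\text{for }k<l\,.
\end{aligned}
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Consider the ring of formal power series at $y_0$ that involve finitely many of the variables $y^i_{[l]}$, and let $\KK$ be its field of fractions. Map a function to $\KK$ by substituting \eqref{eq:param} and its shifts and taking the Taylor series. By (a), this is compatible with the system equations, and (i) follows from (b).

By (b), the Taylor series of $X$ is not constant. Among the variables occurring in it, let $y^i_{[l_1]}$ be one with the smallest shift and $y^j_{[l_2]}$ one with the largest. The series of $\xi_{[k]}$ involves only $y_{[l_1+k,l_2+k]}$, and it does involve $y^i_{[l_1+k]}$ and $y^j_{[l_2+k]}$. Hence $D_l=\partial/\partial y^i_{[l_1+l]}$ and $\bar D_l=\partial/\partial y^j_{[l_2+l]}$ satisfy \eqref{eq:edges}.
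\end{proof}

\begin{rem}
For analytic submersive systems, one may also admit flat outputs that are singular at the equilibrium, in the spirit of the algebraic approach \cite{Kaldmae}. Let $\KK$ be the field of meromorphic germs of functions of trajectory segments. Suppose that $y$ has components in $\KK$ and that the $\mathrm{d}y^i_{[l]}$ form a basis of the $\KK$-span of the differentials of the system variables. The dual derivations $\partial/\partial y^i_{[l]}$ commute, and only finitely many of them act nontrivially on $\xi$. So the conclusion of Lemma~\ref{lem:field} holds, and our results exclude such flat outputs as well.
\end{rem}

Now consider a smooth continuous-time plant
\begin{equation}\label{eq:ct}
\dot x=f(x,u)\,,\qquad f(0,0)=0\,,
\end{equation}
with $\dim(x)=n$ and $\dim(u)=m$. It is flat around the origin if, near the zero trajectory, $x$ and $u$ are smooth functions of an $m$-tuple $y=\varphi(x,u,\dot u,\ldots,u^{(r)})$ and finitely many of its time derivatives. The input is held constant on intervals of length $T$, and one step of a model comprises $\rho$ such intervals.

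\begin{defn}\label{def:model}
A \emph{model} of \eqref{eq:ct} with $d$ auxiliary states and $\rho$ input values per step is a family of systems
\begin{equation}\label{eq:model}
\begin{aligned}
x^+&=x+T\,F(x,w,\nu,T)\\
w^+&=G(x,w,\nu,T)
\end{aligned}
\end{equation}
with $\dim(w)=d$ and $\nu=(u_1,\ldots,u_\rho)\in\RR^{\rho m}$. Here $F$ and $G$ are smooth near the origin, $G(0,0,0,0)=0$, and the consistency condition
\begin{equation}\label{eq:consistent}
F(x,w,\nu,0)=f(x,u_1)+\ldots+f(x,u_\rho)
\end{equation}
holds. The model is \emph{analytic} if $F$ and $G$ are analytic. It is a \emph{one-step model} if $d=0$ and $\rho=1$. It is \emph{not parameterizable for small $T$} if there are $T_0>0$ and a neighborhood of the origin such that, for $0<T<T_0$, the system \eqref{eq:model} is not parameterizable around any equilibrium in this neighborhood.
\end{defn}

Condition \eqref{eq:consistent} only asks for first-order accuracy under piecewise constant inputs. One-step models include the exact discretization and all consistent Runge--Kutta, Taylor and splitting methods, whether explicit or implicit. These may be applied after any state and input transformation, since transforming back gives a one-step model again. The auxiliary states can, for instance, store past inputs and past increments $(x-x_{[-1]})/T$, or they can be the states of a filter.

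\section{Obstructions to flat discretization}\label{sec:three}
Both obstructions come from the following relation.

\begin{lem}\label{lem:bracket}
Let $D$ and $\bar D$ be two of the derivations of Lemma~\ref{lem:field}, and let $x$, $\omega$ and $\eta$ be tuples of system variables. Suppose that
\[
Dx=\sum_A\alpha_AP_A(x,\omega)\,,\qquad \bar Dx=\sum_B\beta_BQ_B(x,\eta)
\]
with smooth $P_A,Q_B$ and with $\alpha_A,\beta_B\in\KK$. Then $\sum_{A,B}\alpha_A\beta_B[P_A,Q_B]$ is a $\KK$-linear combination of the vectors
\[
P_C\,,\quad \sum_A\alpha_A\partial_{\omega^C}P_A\,,\quad Q_C\,,\quad \sum_B\beta_B\partial_{\eta^C}Q_B\,,
\]
where in each case $C$ runs through all admissible indices.
\end{lem}

\begin{proof}
By the chain rule,
\begin{multline*}
\bar DDx=\sum_{A,B}\alpha_A\beta_B(\partial_xP_A)Q_B+\sum_A(\bar D\alpha_A)P_A\\
+\sum_C(\bar D\omega^C)\sum_A\alpha_A\partial_{\omega^C}P_A\,.
\end{multline*}
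The same formula with the roles exchanged holds for $D\bar Dx$. Subtract the two and use $D\bar D=\bar DD$.
\end{proof}

The difficulty in applying Lemma~\ref{lem:bracket} to a model is that $\alpha$ and $\beta$ come from an unknown parameterization and need not converge as $T\to0$. We therefore eliminate them before passing to the limit.

\subsection{One-Step Models of Two-Input Systems}
The first obstruction concerns a single discrete-time system close to the plant, so no dependence on $T$ needs to be specified. We write $v$ for a second, independent copy of $u$.

\begin{thm}\label{thm:two}
Let $m=2$, and let $f$ be affine in $u^2$. Assume that
\begin{itemize}
\item[(A)] $f_1,f_2,f_{11},f_{21}$ are linearly independent at the origin, and
\item[(B)] the seven functions of $(x,u,v)$ given by
\begin{gather*}
f_1(x,u),\ f_2(x,u),\ f_{21}(x,u),\\
f_1(x,v),\ f_2(x,v),\ f_{21}(x,v),\ [f_2(\cdot,u),f_2(\cdot,v)]
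\end{gather*}
are formally independent at the origin.
\end{itemize}
Then there are $k\in\mathbb{N}$ and $\varepsilon>0$ with the following property. Let $0<T<\varepsilon$, and let the smooth system
\begin{equation}\label{eq:onestep}
x^+=x+TF(x,u)
\end{equation}
have an equilibrium at which the partial derivatives of $F$ up to order $k$ differ by less than $\varepsilon$ from those of $f$ at the origin. Then \eqref{eq:onestep} is not parameterizable around this equilibrium.

In particular, each one-step model of \eqref{eq:ct} is not parameterizable for small $T$.
\end{thm}

\begin{proof}
Put $v=u_{[-1]}$. For small $\varepsilon$, the equation $x=x_{[-1]}+TF(x_{[-1]},v)$ can be solved locally as $x_{[-1]}=\psi(x,v)$. Thus $(x,u,v)$ are coordinates on a trajectory segment. For $a=1,2$, define
\begin{equation}\label{eq:PQ}
\begin{aligned}
P_a(x,u)&=(I+T\partial_xF)^{-1}\partial_{u^a}F\,,\\
Q_a(x,v)&=(\partial_{u^a}F)(\psi(x,v),v)\,,
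\end{aligned}
\end{equation}
and put $P_{ac}=\partial_{u^c}P_a$ and $Q_{ac}=\partial_{v^c}Q_a$. Up to constant factors, \eqref{eq:PQ} are the vector fields used in \cite{JS} to study accessibility.

Each Taylor coefficient of \eqref{eq:PQ} at the equilibrium is a continuous function of $T$ and of finitely many derivatives of $F$ at that point. If we insert $T=0$ and the derivatives of $f$ at the origin, we obtain the Taylor coefficients of $f_a(x,u)$ and $f_a(x,v)$. We call the series obtained by this insertion the \emph{limit}. Limits are compatible with sums, products, derivatives, and division by functions whose limit has a nonzero constant term. If a fixed expression formed by these operations has a nonzero limit, then its Taylor series is nonzero once $k$ is large and $\varepsilon$ is small. We shall find such an expression whose Taylor series vanishes whenever \eqref{eq:onestep} is parameterizable.

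\emph{Step 1: Three relations.} Suppose that \eqref{eq:onestep} is parameterizable, and apply Lemma~\ref{lem:field} with $\xi=x$. From $D_0x_{[1]}=0$ and $\bar D_0x_{[-1]}=0$ we get
\begin{equation}\label{eq:alphabeta}
D_0x=\sum_a\alpha_aP_a\,,\qquad \bar D_0x=\sum_a\beta_aQ_a
\end{equation}
with $\alpha=-TD_0u$ and $\beta=T\bar D_0v$. Both vectors are nonzero by \eqref{eq:edges}.

Since $\bar D_1x=0$ and $\bar D_1x_{[1]}\neq0$, the vector $\tilde\alpha=\bar D_1u$ is nonzero. Since $D_{-1}x=0$ and $D_{-1}x_{[-1]}\neq0$, so is $\tilde\beta=D_{-1}v$. Apply $\bar D_1$ to the first equation of \eqref{eq:alphabeta} and $D_{-1}$ to the second. The left-hand sides vanish because the derivations commute. Hence
\begin{align}
\sum_{a,c}\alpha_a\tilde\alpha_cP_{ac}&\in\spn_\KK\{P_1,P_2\}\,,\label{eq:leviP}\\
\sum_{a,c}\beta_a\tilde\beta_cQ_{ac}&\in\spn_\KK\{Q_1,Q_2\}\,.\label{eq:leviQ}
\end{align}
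The third relation is Lemma~\ref{lem:bracket} applied to \eqref{eq:alphabeta}.

\emph{Step 2: Quadratic equations for $\alpha$ and $\beta$.} By (A), we can fix four rows on which $(f_1,f_2,f_{11},f_{21})$ is invertible at the origin. For small $\varepsilon$, the matrix $(P_1,P_2,P_{11},P_{21})$ is invertible on the same rows at the equilibrium. On these rows and modulo $P_1,P_2$, write
\begin{align*}
P_{12}&\equiv e_1P_{11}+(1+e_2)P_{21}\,,\\
P_{22}&\equiv e_3P_{11}+e_4P_{21}\,.
\end{align*}
The smooth functions $e_1,\ldots,e_4$ have limit zero, since $f_{12}=f_{21}$ and $f_{22}=0$. In particular, we may assume that $1+e_2$ does not vanish at the equilibrium. Now \eqref{eq:leviP} gives
\begin{equation}\label{eq:twobytwo}
\begin{pmatrix}
\alpha_1& e_1\alpha_1+e_3\alpha_2\\
\alpha_2& (1+e_2)\alpha_1+e_4\alpha_2
\end{pmatrix}
\begin{pmatrix}\tilde\alpha_1\\ \tilde\alpha_2\end{pmatrix}=0\,,
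\end{equation}
so the determinant of this matrix vanishes. If $\alpha_2=0$, this would force $\alpha_1=0$. Hence $\alpha_2\neq0$, and $\sigma=\alpha_1/\alpha_2$ is a root of
\[
\chi(S)=S^2+\frac{e_4-e_1}{1+e_2}\,S-\frac{e_3}{1+e_2}\,.
\]
This polynomial has the limit $S^2$.

The second row of \eqref{eq:twobytwo} shows that $\tilde\alpha_2\neq0$. Therefore \eqref{eq:leviP}, read again on all $n$ rows, implies
\begin{equation}\label{eq:reduce}
P_{22}+\sigma P_{12}\in\spn_\KK\{P_1,P_2,P_{21}+\sigma P_{11}\}\,.
\end{equation}
The same argument applies to \eqref{eq:leviQ}. It shows that $\beta_2\neq0$, that $\tau=\beta_1/\beta_2$ is a root of a monic quadratic $\bar\chi(\bar S)$ with limit $\bar S^2$, and that \eqref{eq:reduce} holds with $Q,\tau$ in place of $P,\sigma$.

\emph{Step 3: Elimination.} By Lemma~\ref{lem:bracket} and the two versions of \eqref{eq:reduce}, the seven vectors
\begin{gather*}
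P_1,\ P_2,\ P_{21}+\sigma P_{11},\ Q_1,\ Q_2,\ Q_{21}+\tau Q_{11},\\
[P_2,Q_2]+\sigma[P_1,Q_2]+\tau[P_2,Q_1]+\sigma\tau[P_1,Q_1]
\end{gather*}
are linearly dependent over $\KK$. Fix seven rows on which the minor in (B) has a nonzero Taylor series $\Delta_0$. Let $\Delta(S,\bar S)$ be the minor of the above vectors on these rows, with indeterminates $S,\bar S$ in place of $\sigma,\tau$. Then $\Delta(\sigma,\tau)=0$, and $\Delta(0,0)$ has the limit $\Delta_0$.

Consider multiplication by $\Delta$ on the polynomials in $S,\bar S$ modulo $\chi(S)$ and $\bar\chi(\bar S)$. Let $R$ be the determinant of its matrix in the basis $1,S,\bar S,S\bar S$. It is a fixed polynomial in the coefficients of $\Delta$, $\chi$ and $\bar\chi$. Thus $R$ is a smooth function of $(x,u,v)$ determined by \eqref{eq:PQ} alone.

Evaluation at $(\sigma,\tau)$ shows that $(1,\sigma,\tau,\sigma\tau)$ is a left null vector of this matrix. So $R=0$ in $\KK$, and the Taylor series of $R$ vanishes by Lemma~\ref{lem:field}(i). In the limit, however, we compute modulo $S^2$ and $\bar S^2$. The matrix is then triangular with all diagonal entries equal to $\Delta_0$. Hence $R$ has the limit $\Delta_0^4\neq0$, which is a contradiction for large $k$ and small $\varepsilon$.

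The last assertion follows from \eqref{eq:consistent} and the continuity of the derivatives of $F(x,u,T)$.
\end{proof}

\subsection{Models with Auxiliary States and Multirate Sampling}
A model that stores past inputs can cancel the bracket in (B) by a term of order $T^2$. To deal with this, we consider a window of input values too long for the auxiliary states to record, and we replace the elimination by a dimension count.

\begin{defn}\label{def:free}
Let $u_1,\ldots,u_M,v_1,\ldots,v_M$ be independent copies of $u$. The system \eqref{eq:ct} has \emph{free brackets of order $M$} if the $M^4m^2$ functions
\begin{equation}\label{eq:free}
\big(\partial_{u_i^1}\big)^k\big(\partial_{v_j^1}\big)^l\,[f_a(\cdot,u_i),f_b(\cdot,v_j)]
\end{equation}
with $1\leq i,j\leq M$, $0\leq k,l<M$ and $1\leq a,b\leq m$ are formally independent at the origin.
\end{defn}

This property is inherited by all smaller orders.

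\begin{thm}\label{thm:memory}
Given $d\geq0$ and $\rho\geq1$, put
\[
L=dm+1\,,\quad K=d+\rho Lm\,,\quad M=2K(K+1)+1\,.
\]
If \eqref{eq:ct} has free brackets of order $M$, then each analytic model of \eqref{eq:ct} with $d$ auxiliary states and $\rho$ input values per step is not parameterizable for small $T$.
\end{thm}

\begin{proof}
\emph{Step 1: Past and future.} Put $\xi=(x,w)$ and $N=\rho L\leq M$. Let $u_1,\ldots,u_N$ be the input values in $\nu_{[0,L-1]}$, and let $v_1,\ldots,v_N$ be those in $\nu_{[-L,-1]}$. The tuples
\[
\omega=(w,u_1,\ldots,u_N)\,,\qquad \eta=(w_{[-L]},v_1,\ldots,v_N)
\]
have $K$ components each. Iterating \eqref{eq:model} and using the implicit function theorem, we obtain
\begin{align*}
x_{[L]}&=x+T\mathcal{F}(x,\omega,T)\,,\\
x_{[-L]}&=x-T\mathcal{G}(x,\eta,T)\,,\\
w&=W(x,\eta,T)
\end{align*}
with maps that are analytic near the origin. By \eqref{eq:consistent}, at $T=0$ we have $\mathcal{F}=\sum_if(x,u_i)$ and $\mathcal{G}=\sum_jf(x,v_j)$. For fixed small $T$, the variables $(x,\eta,u_1,\ldots,u_N)$ are coordinates on the trajectory segments from time $-L$ to time $L$.

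Define
\begin{align*}
P_A(x,\omega,T)&=(I+T\partial_x\mathcal{F})^{-1}\partial_{\omega^A}\mathcal{F}\,,\\
Q_B(x,\eta,T)&=(I-T\partial_x\mathcal{G})^{-1}\partial_{\eta^B}\mathcal{G}\,.
\end{align*}
Let $O^+$ be the list of all $P_A$ and $\partial_{\omega^C}P_A$, and let $O^-$ be the list of all $Q_B$ and $\partial_{\eta^C}Q_B$. Each list has $K(K+1)$ members. After forming these derivatives and the brackets $[P_A,Q_B]$, we substitute $w=W$. All entries then belong to the field $\mathbb{M}$ of meromorphic germs in $(x,\eta,u_1,\ldots,u_N,T)$ at the origin. Let $\mathbb{O}\subset\mathbb{M}$ be the ring of quotients of analytic germs whose denominator is not divisible by $T$. Elements of $\mathbb{O}$ can be evaluated at $T=0$.

\emph{Step 2: A variation of the past that fixes $w$.} The Jacobian of $W$ with respect to $v_1^1,\ldots,v_N^1$ has some rank $d'\leq d$ over $\mathbb{M}$. Select $d'$ independent rows. Among their nonzero $d'\times d'$ minors, choose one of lowest order in $T$. Let $J\subset\{1,\ldots,N\}$ consist of the $N-d'$ columns not used by this minor. If $d'=0$, then $J$ contains all columns.

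By Cramer's rule, the Jacobian has a null vector $(e_1,\ldots,e_N)$ with $e_j=1$ for $j\in J$. Its entries depend only on $(x,\eta,T)$, and they lie in $\mathbb{O}$ by the choice of the minor. The derivations
\[
E^+=\sum_{i=1}^N\partial_{u_i^1}\,,\qquad E^-=\sum_{j=1}^Ne_j\,\partial_{v_j^1}
\]
of $\mathbb{M}$ commute and preserve both $\mathbb{O}$ and $T\mathbb{O}$. Clearly $E^+$ annihilates $O^-$. Since $E^-W=0$, the derivation $E^-$ annihilates $O^+$.

\emph{Step 3: Independence.} Let $\mathcal{B}$ be the list of the brackets $[P_A,Q_B]$ for which $\omega^A$ is a component of some $u_i$ and $\eta^B$ is a component of some $v_j$ with $j\in J$. We claim that $\mathcal{B}$ is linearly independent over $\mathbb{M}$ modulo $\spn\{O^+,O^-\}$.

At $T=0$, the members of $\mathcal{B}$ become $[f_a(\cdot,u_i),f_b(\cdot,v_j)]$. On such a bracket and its derivatives, $E^+$ acts as $\partial_{u_i^1}$ and $E^-$ acts as $\partial_{v_j^1}$. So the vectors
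\begin{equation}\label{eq:derived}
(E^+)^k(E^-)^l\,b\,,\qquad b\in\mathcal{B}\,,\quad 0\leq k,l<M\,,
\end{equation}
have entries in $\mathbb{O}$ and reduce at $T=0$ to distinct members of \eqref{eq:free}. They are therefore linearly independent over $\mathbb{M}$.

Suppose that a nontrivial combination $Z=\sum_b\gamma_b\,b$ lies in $\spn\{O^+,O^-\}$. By the product rule, $(E^+)^k(E^-)^lZ$ equals $\sum_b\gamma_b(E^+)^k(E^-)^lb$ plus a combination of vectors \eqref{eq:derived} of smaller total order. Hence the $M^2$ vectors $(E^+)^k(E^-)^lZ$, $0\leq k,l<M$, are linearly independent. By Step~2, however, they all lie in the span of the lists
\[
(E^+)^kO^+\,,\quad (E^-)^kO^-\,,\qquad 0\leq k<M\,.
\]
This span has dimension at most $2MK(K+1)<M^2$, which proves the claim.

Let $r_0$ be the rank of $(O^+,O^-)$ over $\mathbb{M}$. By the claim, $(\mathcal{B},O^+,O^-)$ has a nonzero minor of size $|\mathcal{B}|+r_0$. This minor is a power of $T$ times an analytic function that does not vanish identically at $T=0$. Fix a small box around the origin. For every sufficiently small $T>0$, the minor is not identically zero on the box, so it has a nonzero Taylor series at each point of the box. All minors of $(O^+,O^-)$ of size $r_0+1$ vanish identically.

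Now fix such a $T$, and suppose that the model is parameterizable around an equilibrium near the origin. By Lemma~\ref{lem:field}(i) and the preceding paragraph,
\begin{equation}\label{eq:indep}
\mathcal{B}\text{ is independent modulo }\spn_\KK\{O^+,O^-\}\,.
\end{equation}

\emph{Step 4: Dependence.} Let $0\leq l,l'<L$. By \eqref{eq:edges}, we have $D_lx_{[L]}=0$ and $\bar D_{-l'}x_{[-L]}=0$, that is,
\begin{equation}\label{eq:longedges}
\begin{aligned}
D_lx&=-T\sum_A(D_l\omega^A)P_A\,,\\
\bar D_{-l'}x&=T\sum_B(\bar D_{-l'}\eta^B)Q_B\,.
\end{aligned}
\end{equation}
Lemma~\ref{lem:bracket} and bilinearity give
\begin{equation}\label{eq:dep}
\sum_{A,B}\alpha_A\beta_B[P_A,Q_B]\in\spn_\KK\{O^+,O^-\}
\end{equation}
for all $\alpha$ in the span of the vectors $D_l\omega$ and all $\beta$ in the span of the vectors $\bar D_{-l'}\eta$.

Both spans have dimension $L$. Indeed, suppose that a nontrivial combination $\sum_lc_lD_l$ annihilates $\omega$. By \eqref{eq:longedges} it annihilates $x$, and hence all of $\xi_{[0,L]}$. If $l$ is the largest index with $c_l\neq0$, then \eqref{eq:edges} shows that it maps $\xi_{[l]}$ to $c_lD_l\xi_{[l]}\neq0$, a contradiction. The argument for $\bar D_{-l'}$ is the same, with $\eta$ and $\xi_{[-l']}$ in place of $\omega$ and $\xi_{[l]}$.

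Since $L>d$, we can choose $\alpha\neq0$ with vanishing $w$-components. The $w_{[-L]}$-components of every $\beta$ vanish by \eqref{eq:edges}. Since $L>dm$, we can choose $\beta\neq0$ whose $v_j$-components also vanish for all $j\notin J$. With these choices, the left-hand side of \eqref{eq:dep} is a nontrivial combination of $\mathcal{B}$. This contradicts \eqref{eq:indep}.
\end{proof}

\subsection{Flat Systems with Free Brackets}
It remains to show that flatness in continuous time is compatible with these obstructions. We use variation of constants in a family of curves, a classical device for solving underdetermined differential equations without integration; see \cite{Goursat}. The essential point is to let the family depend nonlinearly on its constants.

Let $m\geq2$ and $s\geq2$. As state space we take the space $\mathcal{P}$ of $\RR^{m-1}$-valued polynomials in a variable $\theta$ of degree less than $s$, so that $n=(m-1)s$. The input is $u=(\lambda,\mu)$ with $\lambda=u^1\in\RR$ and $\mu\in\RR^{m-1}$. For an $\RR^{m-1}$-valued polynomial $h$ of any degree, let $\Pi_\lambda h\in\mathcal{P}$ be its Taylor polynomial of order $s-1$ at $\theta=\lambda$.

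Choose a symmetric bilinear map $q:\mathcal{P}\times\mathcal{P}\to\RR[\theta]^{m-1}$ and a polynomial map $c:\RR\to\mathcal{P}$ with $c(0)=0$. Put $Y_x=x+\frac12q(x,x)$, and consider
\begin{equation}\label{eq:family}
\dot x+\Pi_\lambda q(x,\dot x)=\partial_\theta\Pi_\lambda Y_x+p(u)\,,
\end{equation}
where
\[
p(u)=c(\lambda)+\frac{(\theta-\lambda)^{s-1}}{(s-1)!}\,\mu\,.
\]
The left-hand side of \eqref{eq:family} is linear in $\dot x$ and equals $\dot x$ at $x=0$. Thus \eqref{eq:family} defines a system \eqref{eq:ct} with a rational map $f$ that is analytic near every point $(0,u)$.

\begin{prop}\label{prop:flat}
For all $q$ and $c$, the system \eqref{eq:family} is flat around the origin, with the flat output $y=(\lambda,Y_x(\lambda))$.
\end{prop}

\begin{proof}
Put $z_i=(\partial_\theta^iY_x)(\lambda)$, and let $c_i(\lambda)$ be the value of $\partial_\theta^ic(\lambda)$ at $\theta=\lambda$. The map $(\lambda,x)\mapsto(\lambda,z_0,\ldots,z_{s-1})$ is a local diffeomorphism at the origin. Along trajectories,
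\[
\dot z_i=\dot\lambda\,z_{i+1}+\partial_\theta^i\big(\dot x+q(x,\dot x)\big)\big|_{\theta=\lambda}\,.
\]
For $i<s$, the last term is the $i$th $\theta$-derivative of the left-hand side of \eqref{eq:family} at $\theta=\lambda$. Therefore
\begin{equation}\label{eq:triangular}
\begin{aligned}
\dot z_i&=(1+\dot\lambda)z_{i+1}+c_i(\lambda)\,,\qquad 0\leq i\leq s-2\,,\\
\dot z_{s-1}&=\mu+c_{s-1}(\lambda)+\dot\lambda\,z_s(\lambda,x)\,.
\end{aligned}
\end{equation}
Near $\dot\lambda=0$, the first line determines $z_1,\ldots,z_{s-1}$, and hence $x$, from $y=(\lambda,z_0)$ and its derivatives. The second line then determines $\mu$.
\end{proof}

\begin{prop}\label{prop:free}
Let $M\geq1$ and $s\geq M^4m^2$. Then $q$ and $c$ can be chosen such that \eqref{eq:family} has free brackets of order $M$ and $\operatorname{rank}(\partial_uf)=m$ at the origin.
\end{prop}

\begin{proof}
From \eqref{eq:family} we obtain
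\[
f(x,u)=p(u)+\partial_\theta x-\Pi_\lambda q(x,p(u))+O(|x|^2)\,.
\]
With $v=(\bar\lambda,\bar\mu)$, it follows that at $x=0$
\begin{equation}\label{eq:bracket0}
[f_a(\cdot,u),f_b(\cdot,v)]=\partial_{u^a}\partial_{v^b}\big((\Pi_\lambda-\Pi_{\bar\lambda})\,q(p(u),p(v))\big).
\end{equation}
Fix distinct nonzero real nodes $\lambda_1,\ldots,\lambda_M,\bar\lambda_1,\ldots,\bar\lambda_M$, and put $u_i=(\lambda_i,0)$ and $v_j=(\bar\lambda_j,0)$.

\emph{Choice of $c$.} Consider the $2M^2m$ elements
\begin{equation}\label{eq:vectors}
(\partial_\lambda^kp_a)(u_i)\,,\qquad(\partial_\lambda^lp_b)(v_j)
\end{equation}
of $\mathcal{P}$, with indices as in Definition~\ref{def:free}. Those belonging to the components of $\mu$ are unit vectors of $\RR^{m-1}$ multiplied by $\lambda$-derivatives of $(\theta-\lambda)^{s-1}/(s-1)!$ at the nodes. The coefficients of this polynomial are nonzero multiples of $1,\lambda,\ldots,\lambda^{s-1}$. Since $2M^2\leq s$, the confluent Vandermonde determinant shows that these elements are linearly independent.

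The other elements of \eqref{eq:vectors} are the derivatives of $c$ of orders $1,\ldots,M$ at the nodes, and Hermite interpolation allows us to prescribe them. As $2M^2m\leq n$, we can choose $c$ such that all of \eqref{eq:vectors} are linearly independent. We also require that $c(0)=0$ and that $c'(0)$ is a nonzero constant polynomial. This gives the rank condition.

\emph{Choice of $q$.} Let $H$ be the space of polynomials in $\RR[\theta]^{m-1}$ whose derivatives of orders $s,\ldots,s+M-1$ vanish at all nodes. Since
\[
\partial_\lambda(\Pi_\lambda h)=h^{(s)}(\lambda)\,\frac{(\theta-\lambda)^{s-1}}{(s-1)!}\,,
\]
the $\lambda$-derivatives of $\Pi_\lambda$ of orders $1,\ldots,M$ annihilate $H$ at the nodes. If $q$ takes values in $H$, then by \eqref{eq:bracket0} the value of \eqref{eq:free} at $x=0$ and at our points $u_i,v_j$ is
\begin{equation}\label{eq:values}
(\Pi_{\lambda_i}-\Pi_{\bar\lambda_j})\,q\big((\partial_\lambda^kp_a)(u_i),(\partial_\lambda^lp_b)(v_j)\big)\,.
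\end{equation}
By Hermite interpolation, $\Pi_{\lambda_i}-\Pi_{\bar\lambda_j}$ maps $H$ onto $\mathcal{P}$. The arguments of $q$ in \eqref{eq:values} are distinct unordered pairs from the linearly independent family \eqref{eq:vectors}. A symmetric bilinear map into $H$ can be prescribed freely on these pairs. Thus the $M^4m^2\leq n$ vectors \eqref{eq:values} can be given arbitrary values in $\mathcal{P}$, and we choose them linearly independent.

At $x=0$, the functions \eqref{eq:free} are polynomial in the inputs. We have shown that one of their maximal minors is a nonzero polynomial, so its Taylor series at the origin is nonzero.
\end{proof}

Combining these results gives the following theorem.

\begin{thm}\label{thm:main}
For all $m\geq2$, $d\geq0$ and $\rho\geq1$, there is a system \eqref{eq:ct} with $m$ inputs and the following properties.
\begin{itemize}
\item[(i)] The map $f$ is rational, analytic at the origin, and satisfies $\operatorname{rank}(\partial_uf)=m$ there.
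\item[(ii)] The system is flat around the origin, with a flat output that depends only on the state.
\item[(iii)] Each analytic model with at most $d$ auxiliary states and at most $\rho$ input values per step is not parameterizable for small $T$. Thus, for small $T$ and around equilibria near the origin, it is neither flat nor linearizable by regular dynamic feedback.
\end{itemize}
\end{thm}

\begin{proof}
Take $M$ from Theorem~\ref{thm:memory} and a system \eqref{eq:family} from Proposition~\ref{prop:free}. Append $m$ states $\hat x$ with $\dot{\hat x}=(\lambda,Y_x(\lambda))$. Then (i) holds, and $\hat x$ is a flat output by Proposition~\ref{prop:flat}. The right-hand side does not depend on $\hat x$, so the original rows of \eqref{eq:free} are unchanged. Hence the extended system has free brackets of order $M$ and of all smaller orders. As $M$ is increasing in $d$ and $\rho$, Theorem~\ref{thm:memory} gives (iii).
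\end{proof}

\begin{rem}
Within the family \eqref{eq:family}, the obstruction is typical. The minor in the proof of Proposition~\ref{prop:free} is polynomial in the coefficients of $q$ and $c$. For $s\geq M^4m^2$ and any sufficiently large bound on the degrees of $q$ and $c$, property (iii) therefore holds outside a proper algebraic subset of the coefficient space.
\end{rem}

\begin{rem}\label{rem:integrator}
If $\lambda$ is made a state and $\dot\lambda$ an input, then \eqref{eq:triangular} is a structurally flat triangular form. This remains true with the states $\hat x$. Its explicit Euler discretization can be solved from top to bottom and is forward-flat \cite[Theorem~1]{DKScrane}. Here $\lambda$ changes by $O(T)$ per step, and the scheme is a model of the extended plant, not of the original one. So for the systems of Theorem~\ref{thm:main}, one integrator added before discretization achieves what $d$ auxiliary states in the model and any regular dynamic feedback added afterwards cannot.
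\end{rem}

\begin{rem}
The plant in Theorem~\ref{thm:main} must depend on $\rho$. Its linearization at the origin is controllable, so for $\rho\geq n$ and small $T$ the input Jacobian of the exact multirate model has rank $n$, and this model is flat. We do not know whether a single plant can serve for all $d$.
\end{rem}

\section{Examples}\label{sec:four}
The state dimensions in Theorem~\ref{thm:main} are large. For one-step models, Theorem~\ref{thm:two} yields a small polynomial example.

\begin{exmp}\label{ex:seven}
Let $\kappa\in\RR$, put $\pi_j=(-u^1)^j/j!$, and consider
\begin{equation}\label{eq:seven}
\begin{aligned}
\dot x^i&=x^{i+1}+c^i+\pi_{7-i}\big(u^2-\tfrac{\kappa}{2}(x^7)^2\big)\\
&\quad-\kappa(7-i)\,\pi_{8-i}\,x^7u^2\,,\qquad i=1,\ldots,6\,,\\
\dot x^7&=u^2
\end{aligned}
\end{equation}
with $c^1=(u^1)^2$, $c^2=u^1$ and $c^3=\ldots=c^6=0$.

To see that \eqref{eq:seven} is flat, identify $x$ with the polynomial $\sum_{i=1}^7x^i\theta^{i-1}/(i-1)!$ and write $\lambda=u^1$. Take \eqref{eq:family} with $m=2$, $s=7$ and
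\[
q(x,\tilde x)=\kappa\,x^7\tilde x^7\,\frac{\theta^7}{7!}\,,\qquad c(\lambda)=\lambda^2+\lambda\theta\,.
\]
Since $\Pi_\lambda\theta^7=\theta^7-(\theta-\lambda)^7$, the coefficient of $\theta^6$ in \eqref{eq:family} gives $(1+\kappa\lambda x^7)\dot x^7=\mu$. With the locally invertible input transformation $\mu=(1+\kappa\lambda x^7)u^2$ and the identity $\lambda\pi_j=-(j+1)\pi_{j+1}$, the other coefficients give \eqref{eq:seven}. By Proposition~\ref{prop:flat}, the system is flat around the origin for every $\kappa$, with
\[
y^1=u^1\,,\quad y^2=\sum_{i=1}^7\frac{x^i(u^1)^{i-1}}{(i-1)!}+\frac{\kappa\,(x^7)^2(u^1)^7}{2\cdot7!}\,.
\]

Now let $\kappa\neq0$. The system is affine in $u^2$, with
\[
f_2=(1+\kappa\lambda x^7)\frac{(\theta-\lambda)^6}{6!}-\kappa x^7\,\frac{\theta^7-(\theta-\lambda)^7}{7!}\,.
\]
At $x=0$ and $u^2=0$ we have
\begin{align*}
f_1&=2\lambda+\theta\,,& f_2&=(\theta-\lambda)^6/6!\,,\\
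f_{11}&=2\,,& f_{21}&=-(\theta-\lambda)^5/5!\,.
\end{align*}
These polynomials have distinct degrees, so (A) holds.

The vector field $f_2$ depends on $x$ only through $x^7$, and its seventh component is $1$. With $\bar\lambda=v^1$, this gives
\begin{multline*}
[f_2(\cdot,u),f_2(\cdot,v)]=\frac{\kappa}{7!}\big((\theta-\bar\lambda)^7-(\theta-\lambda)^7\big)\\
+\frac{\kappa}{6!}\big(\bar\lambda(\theta-\bar\lambda)^6-\lambda(\theta-\lambda)^6\big)\,.
\end{multline*}
The determinant in (B) is a polynomial. Setting $x=0$ and $u^2=v^2=0$, it therefore suffices to show that, for $\lambda\neq\bar\lambda$,
\begin{gather*}
2\lambda+\theta,\quad 2\bar\lambda+\theta,\quad(\theta-\lambda)^5,\quad(\theta-\lambda)^6,\\
(\theta-\bar\lambda)^5,\quad(\theta-\bar\lambda)^6,\quad(\theta-\bar\lambda)^7-(\theta-\lambda)^7
\end{gather*}
are linearly independent. Differentiating a linear relation twice with respect to $\theta$ gives
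\[
(\theta-\lambda)^3h_1(\theta)=(\theta-\bar\lambda)^3h_2(\theta)
\]
with polynomials $h_1,h_2$ of degree at most two. This forces $h_1=h_2=0$, so the last five coefficients of the relation vanish. The first two then vanish because $\lambda\neq\bar\lambda$. Thus (B) holds.

By Theorem~\ref{thm:two}, \emph{for $\kappa\neq0$ each one-step model of the flat system \eqref{eq:seven} is not parameterizable for small $T$, and hence not flat around any equilibrium near the origin.} Appending $\dot x^8=y^1$ and $\dot x^9=y^2$ preserves (A) and (B). This gives a polynomial example with nine states whose flat output $(x^8,x^9)$ depends only on the state.
\end{exmp}

\begin{exmp}
For $\kappa=0$, condition (A) still holds, but the bracket in (B) vanishes. The explicit Euler discretization of \eqref{eq:seven} is then
\[
x^+=Ax+Tc(u^1)+Tb(u^1)u^2
\]
with $A=I+T\partial_\theta$ and $b(u^1)=(\theta-u^1)^6/6!$. The pair $(A,b(0))$ is controllable. So near the origin there is a unique smooth row vector $\ell(u^1_{[-7,-1]})$ with
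\[
\ell A^{i-1}b(u^1_{[-i]})=
\begin{cases}0\,,& i=1,\ldots,6\,,\\ 1\,,& i=7\,.\end{cases}
\]
Put $y=(u^1,\ell x)$. Up to functions of the shifts of $y^1$, we have $y^2_{[j]}=\ell_{[j]}A^jx$ for $0\leq j\leq6$, and $y^2_{[7]}=\ell_{[7]}A^7x+Tu^2$. At the origin, the matrix $(\ell A^{i+j}b(0))_{0\leq i,j\leq6}$ is anti-triangular with ones on the antidiagonal. Hence the rows $\ell_{[j]}A^j$, $0\leq j\leq6$, are linearly independent, and $y$ is a flat output.

Consequently, \eqref{eq:seven} has a one-step model that is flat around the origin for small $T$ if and only if $\kappa=0$. On the other hand, \eqref{eq:triangular} shows that after one prolongation of $u^1$, the systems \eqref{eq:seven} for all values of $\kappa$ are locally static feedback equivalent to each other.
\end{exmp}

\end{document}
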